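# A Short Proof of the Ergodic Rate of the Generalized ADMM in Fast RobustSTL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast RobustSTL decomposes a time series by minimizing convex objectives $f(Ax)$ with a generalized ADMM, in which $A^\top A$ is replaced by a matrix $G\succeq A^\top A$. Its main theorem bounds the objective error of the average of $T$ iterates by an explicit multiple of $1/T$. Earlier proofs of such bounds first estimate a primal-dual gap and then convert it into an objective error. In this paper, we prove the theorem directly from one Taylor expansion of a quadratic, two subgradient inequalities and one sum. The proof uses no conjugate function, auxiliary sequence, block metric or Jensen inequality. It keeps the original constant and applies to every closed proper convex $f$ that has a subgradient at the image of the averaged iterate. A family of scalar problems, one for each $T\ge2$, shows that the constant cannot be lowered uniformly in $T$.

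## CCS CONCEPTS

• **Mathematics of computing** → Convex optimization.

## KEYWORDS

generalized ADMM; ergodic convergence rate; elementary proof; seasonal-trend decomposition

## 1 INTRODUCTION

Robust decomposition of a time series leads to large nonsmooth convex problems. For example, a trend can be estimated by minimizing a sum of $\ell_1$-norms of filtered signals. The alternating direction method of multipliers (ADMM) suits such problems, but each iteration solves a linear system in $A^\top A$, where $A$ stacks the filters. Wen, Zhang, Li and Sun [15] replace this matrix by a dominating matrix $G$ that is built from circulant blocks and inverted by the fast Fourier transform. Their Theorem 4.1 shows that the resulting generalized ADMM (GADMM) retains an $O(1/T)$ rate, with the initial error measured by $G$.

That theorem is a statement about values of $f$. Its proof, however, passes through the conjugate $f^*$, a saddle-point gap and an extrapolated multiplier, and refers to a separate primal-dual analysis to cancel the cross terms. The shortest earlier argument that we know is due to Lu and Yang [10]. It applies once the iteration has been rewritten as a proximal point method for a saddle function.

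In this paper, we show that no rewriting is needed. We compare the value of the $x$-subproblem at its minimizer with its value at the solution, and discard both of its penalty terms before expanding them. What remains is a square that the multiplier update leaves unchanged. Expanding this square after the update produces exactly the inner product that convexity of $f$ bounds. The theorem then follows from a three-line chain of inequalities.

Section 2 reviews earlier proofs, and Section 3 describes the setting and the idea. Section 4 states the results, Section 5 compares the arguments, and Section 6 concludes. The complete proof of the main theorem is Appendix A.1.

## 2 RELATED WORK

ADMM with a semidefinite proximal term is well studied [7]. Ryu, Ko and Won [12] also use circulant matrices that dominate $A^\top A$. Ergodic $O(1/T)$ rates for ADMM and its proximal variants were proved by He and Yuan [9], Shefi and Teboulle [13], and Ouyang et al. [11]; see Beck [2, Chapter 15] for a textbook account. These direct analyses add the optimality conditions of the two subproblems, convert the inner products into squared distances by polarization identities, and average a gap function. The closest to our setting is [11], which also obtains objective bounds from a subgradient at the output.

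A second line of work treats the primal and dual variables together. Chambolle and Pock [4] simplified the ergodic analysis of the primal-dual hybrid gradient method (PDHG) using a block metric. Lu and Yang [10] gave a four-line proof covering the proximal point method, PDHG and ADMM. Each method must first be shown to satisfy a common inclusion, and the conclusion is a gap bound.

Our ingredients are classical. The potential $E_t$ below is the usual ADMM Lyapunov function [3, Appendix A] with the proximal term included. Quadratic growth away from a minimizer is a case of the three-point lemma of Chen and Teboulle [5]. The sum of a primal variable and its multiplier is the basic variable in Spingarn's method of partial inverses [14] and in the Douglas–Rachford view of ADMM [8]. Our contribution is the short derivation that combines them, which we have not seen elsewhere. The rate itself is not new. Table 1 lists what each proof uses.

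**Table 1: Ingredients of different proofs of the ergodic rate**

| Proof | Gap function | Extra construction | Quadratic algebra per iteration | Jensen's inequality |
|---|---|---|---|---|
| Wen et al. [15] | Yes | Extrapolated multiplier | Two three-point identities, one cross-term bound | Yes |
| Ouyang et al. [11] | Yes | None | Two three-point identities, one four-point identity | Yes |
| Lu and Yang [10] | Yes | Block metric and inclusion | Rewriting the updates, one three-point identity | Yes |
| This paper | No | None | One Taylor expansion, one square | No |

## 3 PROPOSED APPROACH

### 3.1 Problem Overview

Let $A\in\mathbb R^{n\times N}$, let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex, and let $X\subseteq\mathbb R^N$ be convex. We consider

$$\min_{x\in X} f(Ax). \tag{1}$$

The decomposition problems in [15] have $X=\mathbb R^N$ and finite $f$. Let $G\succeq A^\top A$ be symmetric and put $H=G-A^\top A$. For $M\succeq0$ write $\|x\|_M^2=\langle Mx,x\rangle$. Thus

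$$\|x\|_G^2=\|\sqrt G\,x\|^2=\|Ax\|^2+\|x\|_H^2 .$$

Given $\rho>0$, $x_0\in X$ and $u_0\in\mathbb R^n$, GADMM [15, Algorithm 1] sets $y_0=Ax_0$ and iterates

$$x_{t+1}\in\arg\min_{x\in X}\ \langle Ax,u_t\rangle+\tfrac\rho2\|Ax-y_t\|^2+\tfrac\rho2\|x-x_t\|_H^2, \tag{2a}$$

$$y_{t+1}=\arg\min_y\ f(y)-\langle y,u_t\rangle+\tfrac\rho2\|Ax_{t+1}-y\|^2, \tag{2b}$$

$$u_{t+1}=u_t+\rho(Ax_{t+1}-y_{t+1}). \tag{2c}$$

Its output is $\bar x_T=\frac1T\sum_{t=1}^T x_t$. As in [15], we take the iterates as given, so (2a) is assumed to have a minimizer. Any minimizer may be chosen, and $G$ may be singular.

### 3.2 Descent by a Conserved Sum

After a change of variables, the solution is $0$ and $\rho=1$. Update (2c) then reads

$$Ax_{t+1}+u_t=y_{t+1}+u_{t+1}.$$

Each subproblem controls one side of this equation. Comparing the minimizer of (2a) with $0$ bounds the squared length of the left side. The squared length of the right side contains $2\langle u_{t+1},y_{t+1}\rangle$, and (2b) makes this at least $2\big(f(y_{t+1})-f(0)\big)$. Measuring the multipliers from a subgradient at $A\bar x_T$ turns this into a bound on the error of the output.

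## 4 COMPLEXITY ANALYSIS

**Theorem 4.1.** *In the setting of Section 3.1, let $T\ge1$, let $x^*\in X$ satisfy $f(Ax^*)<\infty$, and let $u^*\in\partial f(A\bar x_T)$. Whatever the stepsize $\rho>0$,*

$$f(A\bar x_T)-f(Ax^*)\le\frac1{2T}\Big(\rho\,\|x_0-x^*\|_G^2+\frac1\rho\|u_0-u^*\|^2\Big). \tag{3}$$

*In particular, if $\rho=\|u_0-u^*\|\big/\|\sqrt G(x_0-x^*)\|$, then*

$$f(A\bar x_T)-f(Ax^*)\le\frac{\|u_0-u^*\|\,\|\sqrt G(x_0-x^*)\|}{T}. \tag{4}$$

When $x^*$ solves (1), inequality (4) is Theorem 4.1 of [15], with the same initialization, output and constant. The proof is in Appendix A.1.

The stepsize condition in (4) is implicit, since $u^*$ depends on the run. Inequality (3) also gives an explicit rule. Suppose that $f$ is $L$-Lipschitz, $u_0=0$ and $\|x_0-x^*\|_G\le D$, with $L,D>0$. Then $\|u^*\|\le L$, so $\rho=L/D$ gives an error of at most $LD/T$.

The next result, proved in Appendix A.2, shows that no other argument can lower the constant uniformly.

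**Proposition 4.2.** *For each $T\ge2$ there is an instance with $N=1$ and $n=2$, satisfying all hypotheses of (4) with $x^*$ optimal, for which the right side of (4) is $1/T$ and the left side is*

$$\frac1T\cos^{T-1}\Big(\frac{\pi}{2T}\Big)\ \ge\ \frac1T\Big(1-\frac{\pi^2}{8T}\Big).$$

## 5 COMPARISONS AND DISCUSSION

### 5.1 Comparison with Direct Proofs

With $\rho=1$, the polarization identities of a direct proof leave the remainder

$$\|Ax_{t+1}-y_t\|^2+\|x_{t+1}-x_t\|_H^2,$$

which is then dropped; see, for example, Eq. (2.25) of [11]. These two terms are the penalties of (2a), evaluated at its minimizer. Differentiating (2a) breaks them into inner products, and the identities serve to reassemble them. We keep the penalties whole and drop them at the start, so the reassembly disappears.

### 5.2 Comparison with the Proximal Point Proof

To apply the four-line theorem of [10] to (2) with $X=\mathbb R^N$, one introduces

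$$\mathcal L(x,u)=\langle Ax,u\rangle-f^*(u),\qquad z_t=(x_{t+1},u_t),\qquad P=\begin{pmatrix}\rho G&A^\top\\ A&\rho^{-1}I\end{pmatrix}.$$

One then eliminates $y_t$ using $(\partial f)^{-1}=\partial f^*$, checks that $P(z_t-z_{t+1})$ lies in the saddle subdifferential of $\mathcal L$ at $z_{t+1}$, and checks that $P\succeq0$. After the four lines and Jensen's inequality, the Fenchel–Young inequality converts the gap into an objective error.

The resulting bound concerns the average of $x_2,\dots,x_{T+1}$ and contains the cross term of $P$ at $(x_1,u_0)$. Obtaining (4) therefore takes further work on the first iterate. Appendix A.1 needs none of these steps, and it treats the first iteration like every other.

## 6 CONCLUSIONS

The convergence theorem behind Fast RobustSTL follows from one value comparison in the $x$-subproblem and the sum conserved by the multiplier update. The proof works with the iterates and the objective as they are defined. It recovers the original bound, whose constant is asymptotically optimal in the worst case.

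## A APPENDIX

### A.1 Proof of Theorem 4.1

*Proof.* We may assume $x^*=0$ and $\rho=1$. Indeed, replacing $x,\ y,\ u,\ X,\ f$ by $x-x^*,\ y-Ax^*,\ u/\rho,\ X-x^*,\ f(\cdot+Ax^*)/\rho$ preserves the hypotheses, turns (2) into the iteration with stepsize $1$, and divides both sides of (3) by $\rho$.

By (2a), $x_{t+1}$ minimizes $\varphi(x)=2\langle Ax,u_t\rangle+\|Ax-y_t\|^2+\|x-x_t\|_H^2$ over the convex set $X\ni0$. The quadratic part of $\varphi$ is $\|x\|_G^2$, and its derivative at $x_{t+1}$ in the direction of $0$ is nonnegative. Taylor's formula therefore gives $\varphi(0)\ge\varphi(x_{t+1})+\|x_{t+1}\|_G^2$. Dropping the two nonnegative penalties in $\varphi(x_{t+1})$, we get

$$\|y_t\|^2+\|x_t\|_H^2\ \ge\ 2\langle Ax_{t+1},u_t\rangle+\|Ax_{t+1}\|^2+\|x_{t+1}\|_H^2. \tag{5}$$

By (2b) and (2c), $u_{t+1}\in\partial f(y_{t+1})$. Together with $u^*\in\partial f(A\bar x_T)$, this gives

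$$f(0)+\langle u_{t+1},y_{t+1}\rangle\ \ge\ f(y_{t+1})\ \ge\ f(A\bar x_T)+\langle u^*,y_{t+1}-A\bar x_T\rangle. \tag{6}$$

Put $E_t=\|y_t\|^2+\|x_t\|_H^2+\|u_t-u^*\|^2\ge0$. Then

$$\begin{aligned}
E_t&\overset{(a)}{\ge}\|Ax_{t+1}+u_t-u^*\|^2+\|x_{t+1}\|_H^2+2\langle u^*,Ax_{t+1}\rangle\\
&\overset{(b)}{=}E_{t+1}+2\langle u_{t+1}-u^*,y_{t+1}\rangle+2\langle u^*,Ax_{t+1}\rangle\\
&\overset{(c)}{\ge}E_{t+1}+2\big(f(A\bar x_T)-f(0)\big)+2\langle u^*,A(x_{t+1}-\bar x_T)\rangle .
\end{aligned}$$

Here (a) is (5) with $\|u_t-u^*\|^2$ added to both sides, (b) substitutes $Ax_{t+1}+u_t=y_{t+1}+u_{t+1}$ and expands the square, and (c) is (6).

Sum over $t=0,\dots,T-1$. The last terms add up to zero by the definition of $\bar x_T$. Since $y_0=Ax_0$,

$$2T\big(f(A\bar x_T)-f(0)\big)\le E_0=\|x_0\|_G^2+\|u_0-u^*\|^2 .$$

This is (3), and substituting the stated $\rho$ into (3) gives (4). □

### A.2 Proof of Proposition 4.2

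The instance adapts the familiar example of two lines meeting at a small angle [1], which is used with a horizon-dependent angle in [6] to bound KKT residuals from below.

*Proof.* Let $\theta=\pi/(2T)$, $c=\cos\theta$ and $s=\sin\theta$. Take

$$X=\mathbb R,\quad A=(c,s)^\top,\quad f(y)=|y_{[2]}|,\quad G=1,\quad x_0=1,\quad u_0=0,\quad\rho=1,$$

where $y_{[2]}$ is the second coordinate of $y$. The solution is $x^*=0$.

Update (2a) is $x_{t+1}=A^\top(y_t-u_t)$. If $Ax_{t+1}+u_t=(a,b)$ with $|b|\le1$, then (2b) and (2c) give $y_{t+1}=(a,0)$ and $u_{t+1}=(0,b)$. We claim that for $t\ge1$,

$$x_t=c^{t-2}\cos t\theta,\qquad y_t=(cx_t,0),\qquad u_t=(0,c^{t-1}\sin t\theta).$$

For $t=1$ this follows from $x_1=1$ and $Ax_1+u_0=(c,s)$. If it holds at $t$, then

$$x_{t+1}=c^{t}\cos t\theta-s\,c^{t-1}\sin t\theta=c^{t-1}\cos((t+1)\theta),$$

$$b=s\,x_{t+1}+c^{t-1}\sin t\theta=c^{t}\sin((t+1)\theta)\in[-1,1],$$

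which proves the claim at $t+1$.

Summing the second coordinates of (2c) yields $s\,T\bar x_T=c^{T-1}\sin T\theta=c^{T-1}>0$. Hence $f(A\bar x_T)=c^{T-1}/T$ and $u^*=(0,1)$. Both norms in (4) equal $1$, so $\rho=1$ is the prescribed stepsize and the right side of (4) is $1/T$. Finally, $c\ge1-\theta^2/2$ and Bernoulli's inequality give $c^{T-1}\ge1-\pi^2/(8T)$. □
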